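# A short proof of the operator norm learning rate for sketched Koopman regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) can learn the Koopman operator of a dynamical system from pairs of consecutive states, and Nyström sketching makes it affordable on large samples. Meanti, Chatalic, Kostic, Novelli, Pontil and Rosasco proved that the sketched estimator keeps the operator norm learning rate of the exact one. We give a short, self-contained proof of their theorem, with the same assumptions, the same rate, and no more landmarks. The error is bounded by testing the normal equation against a single vector. This requires two probabilistic estimates, each of which we derive from a scalar recursion and Markov's inequality. No operator Bernstein inequality or perturbation of inverse operators is needed.

## 1 Introduction

A stochastic dynamical system can be studied through its action on observables. The Koopman operator sends a function $h$ of the state to its forecast

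$$(\mathcal Kh)(x)=\mathbf E[h(X_{t+1})\mid X_t=x].$$

This map is linear even when the dynamics is not, so it can be estimated by least squares in a reproducing kernel Hilbert space (RKHS). With $n$ observed transitions, the exact estimator requires solving a linear system of size $n$. The Nyström method works instead in the span of $m\ll n$ landmarks. The main theorem of Meanti et al. [8, Theorem 4.6] gives a number of landmarks that suffices to preserve the learning rate in operator norm. Our aim is to prove that theorem by elementary means.

**Related works.** Rudi et al. [12] established optimal rates for scalar Nyström regression, and Kostic et al. [7] obtained operator norm rates for unsketched Koopman estimators. The proof in [8] builds on both. El Ahmad et al. [4] treat input and output sketching in Hilbert–Schmidt norm. These analyses decompose the error through auxiliary estimators and apply concentration inequalities for random operators. Mourtada and Rosasco [9] avoid such inequalities by an exchangeability argument, which bounds the expected risk of unsketched scalar ridge regression.

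The closest precedent for our treatment of the landmarks is the analysis of randomly pivoted Cholesky by Epperly [5] and its continuous extension by Fang et al. [6, Lemmas 3.3 and 3.4]. They follow the trace of a convex spectral cutoff of the residual operator as pivots are added. Their pivots are adaptive, and the speed of decay depends on a separate bound for the residual trace.

**Contributions.** We replace the error decomposition of [8] by one energy estimate, in the manner of the classical Céa and Strang lemmas for Galerkin methods. We then show that, after whitening, the cutoff potential of [5, 6] contracts at a fixed rate under uniform sampling, with no preliminary trace bound. These two steps remove both uses of the operator Bernstein inequality, one for the training sample and one for the landmarks. Every lemma we use is proved below, and citations serve only as attribution.

**Structure of the paper.** Sections 2 and 3 describe the problem and the estimator. Section 4 states the theorem and compares it with [8]. Appendix A proves it, using two elementary facts from Appendix B and the probability bounds of Appendix C.

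## 2 Background

**Notation.** Hilbert spaces are real and separable, and $(u\otimes v)w=\langle v,w\rangle u$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm and $\preceq$ for the order on self-adjoint operators.

**Setting.** Consider a time-homogeneous Markov process on $\mathcal X$ with invariant distribution $\pi$. Let $\rho$ be the law of two consecutive states $(x,y)$ at stationarity, so that both marginals equal $\pi$. By Jensen's inequality, $\mathcal K$ is a contraction on $L^2:=L^2(\pi)$.

**Kernel-based learning.** Let $\mathcal H$ be an RKHS on $\mathcal X$ with measurable feature map $\phi$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Under Assumption 4.1 below, each element of $\mathcal H$ defines an element of $L^2$, which we denote by the same letter. Set

$$C=\mathbf E[\phi(x)\otimes\phi(x)],\qquad C_{XY}=\mathbf E[\phi(x)\otimes\phi(y)],\qquad C_\gamma=C+\gamma I\quad(\gamma>0).$$

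For $u,v\in\mathcal H$, the reproducing property gives

$$\langle u,Cv\rangle=\langle u,v\rangle_{L^2},\qquad \langle u,C_{XY}v\rangle=\langle u,\mathcal Kv\rangle_{L^2}.\tag{1}$$

We will use the regularized norm and the effective dimension

$$\|u\|_\gamma^2:=\|C_\gamma^{1/2}u\|^2=\|u\|_{L^2}^2+\gamma\|u\|^2,\qquad d_{\rm eff}(\gamma):=\operatorname{tr}(CC_\gamma^{-1})=\mathbf E\|C_\gamma^{-1/2}\phi(x)\|^2.$$

As in [8], an operator $A$ on $\mathcal H$ estimates $\mathcal K$ through its adjoint. Its excess risk in operator norm is

$$\mathcal E(A):=\sup_{\|h\|\le1}\|\mathcal Kh-A^*h\|_{L^2}^2.$$

## 3 The Nyström estimator

Given pairs $(x_i,y_i)_{i\le n}$, let $\hat C$ and $\hat C_{XY}$ be the sample averages corresponding to $C$ and $C_{XY}$. Choose landmarks $\tilde x_1,\dots,\tilde x_m$ among the $x_i$. Let $P$ be the orthogonal projection onto the span of the $\phi(\tilde x_j)$, and let $P^\perp=I-P$. As in the theorem of [8], the same projection sketches inputs and outputs. The Nyström KRR estimator with parameter $\lambda>0$ is

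$$\hat A:=P\hat C_{XY}^*P\,(P\hat CP+\lambda I)^{-1}.$$

For $h\in\mathcal H$, the forecast $f=\hat A^*h$ solves $(P\hat CP+\lambda I)f=P\hat C_{XY}Ph$. Hence $f\in\operatorname{ran}P$, and $f$ satisfies the normal equation

$$\langle u,(\hat C+\lambda I)f\rangle=\langle u,\hat C_{XY}Ph\rangle\qquad\text{for all }u\in\operatorname{ran}P.\tag{2}$$

The proof uses nothing else about the estimator.

## 4 Learning bound in operator norm

**Assumptions.** We work under the five hypotheses of [8].

**Assumption 4.1 (Bounded kernel).** *For some $K>0$, we have $\|\phi(x)\|\le K$ for $\pi$-almost every $x$.*

**Assumption 4.2 (Universal kernel).** *The image of $\mathcal H$ in $L^2$ is dense.*

**Assumption 4.3 (Embedding property).** *For some $\tau\in(0,1]$ and $c_\tau>0$, and each $\lambda>0$, we have $\|C_\lambda^{-1/2}\phi(x)\|^2\le c_\tau\lambda^{-\tau}$ for $\pi$-almost every $x$.*

**Assumption 4.4 (Spectral decay).** *For some $\beta\in(0,\tau]$ and $c>0$, the $i$-th largest eigenvalue of $C$ is at most $c\,i^{-1/\beta}$ for every $i$.*

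**Assumption 4.5 (Regularity).** *For some $a>0$, we have $C_{XY}C_{XY}^*\preceq a^2C^2$.*

**Rates.** Put $\kappa=c^\beta/(1-\beta)$ if $\beta<1$, and $\kappa=K^2$ if $\beta=1$.

**Theorem 4.6 (Operator norm error of Nyström KRR).** *Suppose that Assumptions 4.1–4.5 hold, that the $n$ pairs are i.i.d. with law $\rho$, and that the $m$ landmark indices are drawn uniformly without replacement. Fix $\delta\in(0,1)$ and any $c_\lambda>0$, and set*

$$\lambda=c_\lambda n^{-\frac1{1+\beta}},\qquad b=\max\Big\{1,\ c_\lambda,\ 24K^2(1+\kappa)\log\frac{12}\delta\Big\}.$$

*Then, with probability at least $1-\delta$,*

$$\mathcal E(\hat A)^{1/2}\le(3+7a)\,\frac{b^{3/2}}{c_\lambda}\;n^{-\frac1{2(1+\beta)}}\qquad\text{provided}\qquad m\ge2c_\tau\lambda^{-\tau}\log\frac{8K^2}{\lambda\delta}.$$

The proof, given in Appendix A, rests on two events. On the first, every function in the unit ball of $\mathcal H$ that vanishes at the landmarks is small in $L^2$. On the second, the empirical covariances are close to their means. When both occur, equation (2) forces the forecast to be close to the projection of its target.

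**Recovering the original statement.** In [8, Appendix E.2] the regularization constant is $c_\lambda=c'\log(10/\delta)^{1/\tau}$, where $c'\ge8K^2$ is independent of $n$ and $\delta$. For this choice $8K^2/\lambda\le n$, so our condition on $m$ holds once

$$m\ge2c_\tau(8K^2)^{-\tau}\,n^{\tau/(1+\beta)}\log(n/\delta).$$

It also follows from the explicit condition $m\ge\max(67,5c_\tau\lambda^{-\tau})\log\frac{20K^2}{\lambda\delta}$ used there. Moreover, $b/c_\lambda\le\max\{1/(8K^2),\,6(1+\kappa)\}$. Theorem 4.6 therefore gives

$$\mathcal E(\hat A)^{1/2}\lesssim\sqrt{c_\lambda}\;n^{-\frac1{2(1+\beta)}},$$

with an implicit constant independent of $n$, $m$ and $\delta$. This is the bound of [8], including its dependence on the confidence level. The restriction $n\ge(c_\lambda/K^2)^{1+\beta}$ imposed there is not needed.

**Comparison of the proofs.** The argument of [8] passes through two intermediate operators and reaches a five-term bound, weighted by three factors that compare powers of $C+\lambda I$ and $\hat C+\lambda I$. It imports a bias estimate, a Nyström approximation lemma and two Bernstein inequalities. Here the forecast is compared directly with its projected target, so the intermediate operators, the bias estimate and the three factors do not arise. The remaining probabilistic work is done in full in Appendix C, from the spectral theorem and the inequalities of Jensen and Markov.

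## 5 Conclusions

The operator norm rate of Nyström KRR follows from one tested normal equation and two scalar recursions. The proof also separates the roles of the hypotheses: spectral decay controls the sampling error, while the embedding property enters only through the number of landmarks. We have not addressed the companion results of [8] on low-rank estimators and dependent data.

## A Excess risk of the Nyström estimator

### A.1 A deterministic bound

We compare the forecast with the projection of its target, as is done for empirical risk minimization on random subspaces in [2]. The scale $\gamma$ below serves only to cover every value of $c_\lambda$. For large $c_\lambda$ it equals $\lambda$.

**Lemma A.1 (Energy estimate).** *Let Assumptions 4.1, 4.2 and 4.5 hold, and let $0<\lambda\le\gamma$. Suppose that*

$$\|v\|_{L^2}\le\sqrt{3\lambda}\,\|v\|\qquad\text{for all }v\in\ker P,\tag{L}$$

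*and that both $\Delta=\hat C-C$ and $\Delta=\hat C_{XY}-C_{XY}$ satisfy*

$$|\langle u,\Delta v\rangle|\le\tfrac12\sqrt\gamma\,\|u\|_\gamma\|v\|\qquad\text{for all }u,v\in\mathcal H.\tag{S}$$

*Then $\mathcal E(\hat A)^{1/2}\le(3+7a)\gamma^{3/2}/\lambda$.*

*Proof of Lemma A.1.* Fix $h$ with $\|h\|\le1$ and let $f=\hat A^*h$. By Lemma B.1 there is $g\in\mathcal H$ with $\|g\|\le a$ and $g=\mathcal KPh$ in $L^2$. By (1), $Cg=C_{XY}Ph$. Testing (2) against $u:=f-Pg\in\operatorname{ran}P$ gives

$$\begin{aligned}\langle u,(\hat C+\lambda I)u\rangle&=\langle u,\hat C_{XY}Ph-\hat CPg-\lambda Pg\rangle\\&=\langle u,(\hat C_{XY}-C_{XY})Ph\rangle-\langle u,(\hat C-C)Pg\rangle+\langle u,P^\perp g\rangle_{L^2}-\lambda\langle u,Pg\rangle.\end{aligned}$$

By (S), the first two terms contribute at most $\frac{1+a}2\sqrt\gamma\,\|u\|_\gamma$. By (L), $\lambda\le\gamma$ and Cauchy–Schwarz, the last two contribute at most

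$$a\sqrt\gamma\,\big(\sqrt3\,\|u\|_{L^2}+\sqrt\gamma\,\|u\|\big)\le2a\sqrt\gamma\,\|u\|_\gamma.$$

On the left-hand side, $\hat C\succeq0$, (S) and $\sqrt\gamma\,\|u\|\le\|u\|_\gamma$ give

$$\langle u,(\hat C+\lambda I)u\rangle\ge\frac\lambda\gamma\langle u,(\hat C+\gamma I)u\rangle=\frac\lambda\gamma\Big(\|u\|_\gamma^2+\langle u,(\hat C-C)u\rangle\Big)\ge\frac\lambda{2\gamma}\|u\|_\gamma^2.$$

Therefore $\|u\|_{L^2}\le\|u\|_\gamma\le(1+5a)\gamma^{3/2}/\lambda$.

Finally, $\mathcal Kh-f=\mathcal KP^\perp h+P^\perp g-u$ in $L^2$. Since $\mathcal K$ is a contraction, (L) yields

$$\|\mathcal Kh-f\|_{L^2}\le(1+a)\sqrt{3\lambda}+(1+5a)\frac{\gamma^{3/2}}\lambda\le(3+7a)\frac{\gamma^{3/2}}\lambda.\qquad\square$$

### A.2 Excess risk rate

*Proof of Theorem 4.6.* The landmark indices are distinct and independent of the data, so the landmarks are i.i.d. with law $\pi$. By Lemma C.3, the bound $d_{\rm eff}(\lambda)\le K^2/\lambda$ of Lemma B.2, and the condition on $m$, property (L) fails with probability at most $\delta/2$.

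Take $\gamma=b\,n^{-1/(1+\beta)}\ge\lambda$. Since $b\ge1$, Lemma B.2 gives $1+d_{\rm eff}(\gamma)\le(1+\kappa)n^{\beta/(1+\beta)}$. Thus

$$\frac{n\gamma}{1+d_{\rm eff}(\gamma)}\ge\frac b{1+\kappa}\ge24K^2\log\frac{12}\delta.$$

By Lemma C.2, property (S) fails with probability at most $\delta/2$. A union bound and Lemma A.1 finish the proof. $\square$

## B Auxiliary results

The first lemma is Douglas's factorization argument [3]. The second is a standard estimate, as in [1, Proposition 3].

**Lemma B.1.** *Under Assumptions 4.1, 4.2 and 4.5, for every $h\in\mathcal H$ there is $g\in\mathcal H$ with $\|g\|\le a\|h\|$ and $g=\mathcal Kh$ in $L^2$.*

*Proof of Lemma B.1.* By Assumption 4.5,

$$|\langle v,C_{XY}h\rangle|\le\|C_{XY}^*v\|\,\|h\|\le a\|h\|\,\|Cv\|.$$

So $Cv\mapsto\langle v,C_{XY}h\rangle$ is a well-defined linear functional on $\operatorname{ran}C$, of norm at most $a\|h\|$. Extend it to the closure and let $g$ be its Riesz representative. By (1), $\langle v,g\rangle_{L^2}=\langle v,\mathcal Kh\rangle_{L^2}$ for all $v\in\mathcal H$. Assumption 4.2 then gives $g=\mathcal Kh$. $\square$

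**Lemma B.2.** *Under Assumptions 4.1 and 4.4, $d_{\rm eff}(\gamma)\le\min\{K^2/\gamma,\ \kappa\gamma^{-\beta}\}$ for all $\gamma>0$.*

*Proof of Lemma B.2.* We have $d_{\rm eff}(\gamma)\le\operatorname{tr}(C)/\gamma\le K^2/\gamma$, which also settles the case $\beta=1$. For $\beta<1$,

$$d_{\rm eff}(\gamma)\le\sum_{i\ge1}\min\Big\{1,\frac{c\,i^{-1/\beta}}\gamma\Big\}\le\int_0^\infty\min\Big\{1,\frac{c\,s^{-1/\beta}}\gamma\Big\}\,ds=\frac{(c/\gamma)^\beta}{1-\beta}.\qquad\square$$

## C Concentration results

### C.1 A generic moment bound

The next lemma is a coarse form of the inequality of Pinelis and Sakhanenko [11]. As in [10], we follow a smooth function of the norm one summand at a time.

**Lemma C.1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a Hilbert space, with $\|\xi_i\|\le1$ almost surely and $\mathbf E\|\xi_i\|^2\le\sigma^2$. Then*

$$\mathbf E\exp\Big\|\sum_{i=1}^n\xi_i\Big\|\le\exp\big(1+\tfrac32n\sigma^2\big).$$

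*Proof of Lemma C.1.* The function $\psi(w)=\sqrt{1+\|w\|^2}$ is 1-Lipschitz. For fixed $w$, the increment $R=\psi(w+\xi_i)-\psi(w)$ therefore satisfies $|R|\le\|\xi_i\|\le1$. Since $\xi_i$ is centered, Jensen's inequality gives

$$\mathbf ER\le\sqrt{\psi(w)^2+\sigma^2}-\psi(w)\le\sigma^2/2.$$

Using $e^t\le1+t+t^2$ on $[-1,1]$, we obtain $\mathbf Ee^R\le1+\frac32\sigma^2$. By independence, each new summand multiplies the expectation of $\exp\psi(\text{partial sum})$ by at most $\exp(\frac32\sigma^2)$. The claim follows from $\psi(0)=1$ and $\|w\|\le\psi(w)$. $\square$

### C.2 Empirical covariances

**Lemma C.2.** *Let Assumption 4.1 hold, let the pairs be i.i.d. with law $\rho$, and put $D=1+d_{\rm eff}(\gamma)$. Then (S) fails with probability at most $6\exp\big(-\frac{n\gamma}{24K^2D}\big)$.*

*Proof of Lemma C.2.* For $\Delta=\hat C_{XY}-C_{XY}$, set $Z_i=(C_\gamma^{-1/2}\phi(x_i))\otimes\phi(y_i)$. Both $x_i$ and $y_i$ have law $\pi$, so

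$$C_\gamma^{-1/2}\Delta=\frac1n\sum_i(Z_i-\mathbf EZ_i),\qquad\|Z_i\|_{\rm HS}\le\frac{K^2}{\sqrt\gamma},\qquad\mathbf E\|Z_i\|_{\rm HS}^2\le K^2D.$$

Lemma C.1 applies in the space of Hilbert–Schmidt operators to $\xi_i=\frac{\sqrt\gamma}{6K^2D}(Z_i-\mathbf EZ_i)$, with $\sigma^2=\frac\gamma{36K^2D}$. By Markov's inequality,

$$\mathbb P\Big[\|C_\gamma^{-1/2}\Delta\|_{\rm HS}>\tfrac12\sqrt\gamma\Big]=\mathbb P\Big[\Big\|\sum_i\xi_i\Big\|_{\rm HS}>3n\sigma^2\Big]\le\exp\Big(1-\frac{n\gamma}{24K^2D}\Big).$$

Replacing $y_i$ by $x_i$ gives the same bound for $\Delta=\hat C-C$. Since $|\langle u,\Delta v\rangle|\le\|u\|_\gamma\|C_\gamma^{-1/2}\Delta\|_{\rm HS}\|v\|$ and $2e<6$, a union bound concludes. $\square$

### C.3 Uniform landmarks

Up to constants, the last lemma is [12, Lemma 6], where it is derived from the operator Bernstein inequality. We use instead a cutoff potential of the kind found in [5, 6].

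**Lemma C.3.** *Let Assumptions 4.1 and 4.3 hold, let the landmarks be i.i.d. with law $\pi$, and put $N=c_\tau\lambda^{-\tau}$. Then (L) fails with probability at most $4\,d_{\rm eff}(\lambda)\exp\big(-\frac m{2N}\big)$.*

*Proof of Lemma C.3.* The vectors $z_j=C_\lambda^{-1/2}\phi(\tilde x_j)$ are i.i.d., with $\|z_j\|^2\le N$ almost surely and $\mathbf E[z_j\otimes z_j]=T:=CC_\lambda^{-1}$. Let $Q_j$ be the orthogonal projection onto $\{z_1,\dots,z_j\}^\perp$, with $Q_0=I$, and consider the positive part

$$B_j=\big(Q_jTQ_j-\tfrac12I\big)_+.$$

Thus $B_j=\sum_k(t_k-\frac12)\,v_k\otimes v_k$, where the $t_k$ are the finitely many eigenvalues of $Q_jTQ_j$ above $\frac12$ and the $v_k$ are corresponding orthonormal eigenvectors. These lie in $\operatorname{ran}Q_j$, so $\langle v_k,Tv_k\rangle=t_k>\frac12$. Hence

$$\operatorname{tr}(B_jT)\ge\tfrac12\operatorname{tr}B_j.\tag{3}$$

For $j\ge1$, the $v_k$ also lie in $\operatorname{ran}Q_{j-1}$, and so

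$$\operatorname{tr}B_j=\sum_k\big\langle v_k,(Q_{j-1}TQ_{j-1}-\tfrac12I)v_k\big\rangle\le\sum_k\langle v_k,B_{j-1}v_k\rangle\le\operatorname{tr}B_{j-1}-\frac{\langle z_j,B_{j-1}z_j\rangle}N.$$

The last step uses $B_{j-1}\succeq0$ and $\sum_kv_k\otimes v_k+N^{-1}z_j\otimes z_j\preceq I$, which holds because every $v_k$ is orthogonal to $z_j$.

Given $z_1,\dots,z_{j-1}$, the mean of $\langle z_j,B_{j-1}z_j\rangle$ is $\operatorname{tr}(B_{j-1}T)$. By (3),

$$\mathbf E\operatorname{tr}B_j\le\Big(1-\frac1{2N}\Big)\mathbf E\operatorname{tr}B_{j-1}\le e^{-1/(2N)}\,\mathbf E\operatorname{tr}B_{j-1}.$$

Since $\operatorname{tr}B_0\le\operatorname{tr}T=d_{\rm eff}(\lambda)$, Markov's inequality gives

$$\mathbb P\big[\operatorname{tr}B_m>\tfrac14\big]\le4\,d_{\rm eff}(\lambda)\,e^{-m/(2N)}.$$

Outside this event, $Q_mTQ_m\preceq\frac34I$. For $v\in\ker P$, the vector $w=C_\lambda^{1/2}v$ satisfies $\langle w,z_j\rangle=\langle v,\phi(\tilde x_j)\rangle=0$ for all $j$, so $Q_mw=w$. Therefore

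$$\|v\|_{L^2}^2=\langle w,Tw\rangle\le\tfrac34\|w\|^2=\tfrac34\big(\|v\|_{L^2}^2+\lambda\|v\|^2\big),$$

which rearranges to (L). $\square$
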